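# NCP WITH POLYNOMIAL UNIFORM P-FUNCTIONS OF DEGREE FIVE IS PromiseUEOPL-COMPLETE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smoothing methods for the nonlinear complementarity problem converge globally and superlinearly when the mapping is a uniform P-function. This paper asks whether such problems can be solved in polynomial time when the mapping is an explicit polynomial. We prove that, for every fixed degree at least five, computing an approximate solution is complete for the class PromiseUEOPL. The dimension is part of the input, the coefficients, the modulus and the tolerance are written in binary, and the uniform P-property on all of $R^n$ is promised. The hard instances have integer coefficients and a unique, strictly complementary, nonsingular solution. Hence no polynomial time method exists if subexponentially secure indistinguishability obfuscation and injective one-way functions exist. The main step converts a mapping computed by a circuit into a polynomial mapping whose Jacobian is a P-matrix at every point.

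AMS Mathematics Subject Classification: 90C33, 68Q17, 90C60, 65H10.

*Key words and phrases:* nonlinear complementarity problem, uniform P-function, polynomial mapping, computational complexity, unique end of potential line.

## 1. Introduction

Given $F:R^n\to R^n$, the nonlinear complementarity problem NCP($F$) asks for a point $x$ with
$$x\ge 0,\qquad F(x)\ge 0,\qquad x^TF(x)=0. \tag{1.1}$$
Its solutions are the zeros of the Fischer–Burmeister residual $\Phi$, where $\Phi_i(x)=\varphi(x_i,F_i(x))$ and $\varphi(a,b)=\sqrt{a^2+b^2}-a-b$.

Many methods solve (1.1) by smoothing $\Phi$, see Refs [1–3]. The hybrid method of Zhou and Ou [1] was designed to lower the computational cost, and needs one linear system per iteration. It converges globally for $P_0$ functions with a bounded level set, and superlinearly under two further nonsingularity conditions. All these hypotheses hold when $F$ is a smooth *uniform P-function* with modulus $\gamma>0$, that is,
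$$\max_i\,(x_i-y_i)(F_i(x)-F_i(y))\ge\gamma\|x-y\|_\infty^2\qquad\forall x,y\in R^n. \tag{1.2}$$
The convergence theorems, however, do not bound the total work. The most favorable setting for such a bound is that $F$ satisfies (1.2) and, like several test problems in [1], is a polynomial of low degree.

For strongly monotone mappings, polynomial bounds come from the ellipsoid method [4]. At the other end, solvability of linear problems with a $P_0$-matrix is NP-complete [5], but that result concerns instances which may have no solution. For P-matrices, Megiddo [6] showed that NP-hardness would imply NP = coNP. Fearnley, Gordon, Mehta and Savani [7] introduced the classes UEOPL and PromiseUEOPL for problems with unique solutions. They placed the P-matrix linear complementarity problem in these classes and conjectured that it is UEOPL-hard. Their complete problems have Boolean circuits in the input. Recent lower bounds for Tarski fixed points [8] and unique sink orientations [9] also concern circuits or oracles.

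Explicit polynomial instances are known to be hard for the problem of finding a KKT point, in degree five by Babichenko and Rubinstein [10] and in degree two by Fearnley, Goldberg, Hollender and Savani [11]. Those instances may have many solutions, and their gadgets have to work only at solutions. Condition (1.2) is a different kind of requirement. It must hold at all points of an unbounded space, including points where the variables that represent gates have wrong or very large values.

We study the following problem, for a fixed integer $D$.

**PNCP($D$).** The input consists of the rational coefficients of a polynomial mapping $F:R^n\to R^n$ of degree at most $D$, and rational numbers $\gamma,\varepsilon>0$, all in binary. It is promised that (1.2) holds. Find a rational $x$ with $\|\Phi(x)\|\le\varepsilon$.

Our main result, Theorem 6.3, is that **PNCP($D$) is PromiseUEOPL-complete for every fixed $D\ge5$**. We know of no earlier complete problem for this class whose input contains no circuit.

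The proof has two main ingredients. The first is a linear change of variables which turns positive *leading* principal minors into the uniform P-property, even when the rows of the Jacobian grow at unrelated rates. The second is a skew-symmetric polynomial block which cuts the feedback from a circuit wherever its gate equations are violated. The use of widely separated scales together with leading minors goes back to Fisher and Fuller [12]. The encoding of a path by repeated halving in section 4 is a smooth version of an idea from [7].

Section 2 collects definitions and known facts. Section 3 gives the change of variables. Section 4 encodes a path in a smooth system, and section 5 replaces that system by a polynomial one. Completeness is proved in section 6.

## 2. Preliminaries

A P-matrix is a square matrix whose principal minors are all positive. A mapping $F$ is a P-function if the left side of (1.2) is positive whenever $x\neq y$.

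**Lemma 2.1** [13, 14]. If $F:R^n\to R^n$ is continuously differentiable and $F'(x)$ is a P-matrix for every $x$, then $F$ is a P-function.

**Lemma 2.2** [15]. For all $a,b\in R$ we have $(2-\sqrt2)\,|\min(a,b)|\le|\varphi(a,b)|$.

An instance of PromiseUniqueEOPL [7] consists of Boolean circuits
$$\mathrm{Succ},\mathrm{Pred}:\{0,1\}^m\to\{0,1\}^m,\qquad \mathrm{Pot}:\{0,1\}^m\to\{0,\dots,2^\nu-1\},$$
with $\mathrm{Pot}(0)=0$. There is an arc from $u$ to $v$ if $\mathrm{Succ}(u)=v$, $\mathrm{Pred}(v)=u$ and $\mathrm{Pot}(v)>\mathrm{Pot}(u)$. It is promised that the arcs form a single path starting at $0$, and the task is to find its last vertex. PromiseUEOPL is the class of promise problems which reduce to this one in polynomial time. Reductions must preserve the promise.

**Lemma 2.3.** For $0\le i<2^\nu$, let $v_i$ be the last vertex of the path with potential at most $i$. One can construct in polynomial time Boolean circuits Test and Next such that $\mathrm{Test}(v,i)=1$ exactly when $v=v_i$, and $\mathrm{Next}(v_i,i)=v_{i+1}$ for $i<2^\nu-1$.

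*Proof.* A string is on the path if and only if it is $0$ or the head of an arc. It equals $v_i$ if and only if, in addition, its potential is at most $i$ and no arc leads from it to a vertex of potential at most $i$. Potentials are strictly increasing integers, so $v_{i+1}$ is $v_i$ or $\mathrm{Succ}(v_i)$, and Test decides which. □

Note that $v_0=0$ and that $v_{2^\nu-1}$ is the required vertex.

We also need circuits over the reals. Write $t_+=\max(t,0)$ and define
$$\vartheta(s)=\tfrac{200}{9}\left[(s-\tfrac15)_+^2-2(s-\tfrac7{20})_+^2+(s-\tfrac12)_+^2\right],\qquad \beta(t)=\vartheta\Big(\frac1{1+t^2}\Big).$$
The function $\beta$ takes values in $[0,1]$, equals $1$ for $|t|\le1$, and vanishes for $|t|\ge2$. Its derivative is bounded and Lipschitz continuous.

A *smooth circuit* is a sequence of gates, each of one of the forms
$$w_g=\beta(a_g),\qquad w_g=\frac{b_gc_g}{1+a_g^2}. \tag{2.1}$$
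Here $a_g$ is an affine function of the inputs and the earlier gates, while $b_g$ and $c_g$ are affine functions of the earlier gates only. The outputs are affine functions of the inputs and the gates. All coefficients are rational. The choice $a_g=0$ in the second form gives a product. The circuit is *rational* if it has no gate of the first form.

**Notation.** The symbol $\|\cdot\|$ is the Euclidean or spectral norm, $e_k$ is a coordinate vector, and $\mathbf 1$ is the vector of ones. A quantity is *moderate* if its absolute value is at most $2^{p(L)}$, where $L$ is the bit size of the instance and $p$ is a fixed polynomial. Sums and products of polynomially many such quantities, with a common $p$, are moderate. Each parameter chosen "small enough" or "large enough" below can be taken of the form $2^{\mp p(L)}$, so it is computable in polynomial time.

**Lemma 2.4.** Suppose that the gate values of a smooth circuit lie in $[-2,2]$ at every input. There is a moderate $\Gamma$ with the following property. Evaluate the gates and their gradients at any input, in order, by the chain rule. Suppose that, as long as the values found so far lie in $[-3,3]$, each gate function and its partial derivatives in $a,b,c$ are evaluated with errors at most $\delta\le1/\Gamma$. Then all computed values and gradients are within $\Gamma\delta$ of the exact ones.

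*Proof.* For $a\in R$ and moderate $b,c$, the functions in (2.1) have moderate gradients with moderate Lipschitz constants. In particular, the exact gradients of all gates are moderate. Let $E_g$ be the largest error after $g$ gates. While $E_{g-1}\le1$, we have $E_g\le\Gamma_0(E_{g-1}+\delta)$ for a moderate $\Gamma_0\ge1$. With $M$ gates, take $\Gamma=(2\Gamma_0)^M$. □

## 3. A change of variables

For $C\ge1$, let $\mathcal A(C)$ be the set of $N\times N$ matrices $\Delta A$, where $\Delta=\mathrm{diag}(\Delta_k)$ and all $\Delta_k\ge1$, such that:

(i) all entries of $A$ are at most $C$ in absolute value;

(ii) all leading principal minors of $A$ are at least $1/C$;

(iii) for each $k$, either row $k$ is *triangular*, meaning $A_{kl}=0$ for all $l<k$, or $\Delta_k\le\Delta_j$ for all $j<k$.

There is no upper bound on the weights $\Delta_k$. This is what will allow polynomial growth.

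Call a matrix $B$ *$\Lambda$-dominant* if, for every nonempty index set $S$, every minor of $B$ of order $0,1,\dots,|S|$ is at most $\Lambda\det B_{SS}$ in absolute value. The minor of order $0$ is $1$, so all principal minors of such a matrix are at least $1/\Lambda$.

**Lemma 3.1.** Given integers $N$ and $C$, one can compute, in time polynomial in $N$ and $\log C$, a nonsingular rational matrix $T$ and a number $\Lambda\ge1$ such that $T^T\Delta AT$ is $\Lambda$-dominant for every $\Delta A\in\mathcal A(C)$.

*Proof.* Let $V_{kj}=j^k$ for $1\le k,j\le N$. A nonzero polynomial with $s$ monomials has fewer than $s$ positive roots, so every minor of $V$ is a nonzero integer. The number $\Gamma=N!\,(CN^N)^N$ bounds all minors of $A$ and $V$. Put
$$\theta=\tfrac12\,4^{-N}\Gamma^{-2N-3},\qquad T_{kj}=\theta^kV_{kj},\qquad B=T^T\Delta AT.$$
Fix $S$ with $|S|=s$. Write
$$D_k=\Delta_k\theta^{2k},\quad D_I=\prod_{k\in I}D_k,\quad D_*=\max_{|I|=s}D_I,\quad \sigma(I)=\sum_{k\in I}k.$$
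The Cauchy–Binet formula gives
$$\det B_{SS}=\sum_{|I|=|J|=s}\det V_{IS}\,\det V_{JS}\,\det A_{IJ}\;D_I\,\theta^{\sigma(J)-\sigma(I)}. \tag{3.1}$$

*Case 1: $I\ne J$ and $\det A_{IJ}\neq0$.* There is a bijection $\pi:I\to J$ with $A_{k,\pi(k)}\ne0$ for all $k\in I$. Start at each $i\in I\setminus J$ and apply $\pi$ until an index $j\in J\setminus I$ is reached. This gives disjoint chains, and $\sigma(J)-\sigma(I)$ is the sum of $j-i$ over the chains.

A chain with $j>i$ contributes a factor $\theta^{j-i}\le\theta$. In a chain with $j<i$, let $k$ be the largest index. Then $k\in I$ and $\pi(k)<k$, so row $k$ is not triangular and $\Delta_k\le\Delta_j$. Since $k\ge i>j$,
$$D_k\theta^{j-i}\le D_j\theta^{2(k-j)+j-i}\le\theta D_j.$$
Exchanging $k$ for $j$ in every chain of this kind turns $I$ into another set of size $s$. Hence $D_I\theta^{\sigma(J)-\sigma(I)}\le\theta D_*$.

*Case 2: $I=J$.* Call $I$ *closed* if, together with the index $k$ of a non-triangular row, it always contains $1,\dots,k$. If $I$ is not closed, an exchange as above gives $D_I\le\theta^2D_*$. In particular, $D_*$ is attained by a closed set.

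Let $I$ be closed, and let $k$ be its largest non-triangular index, or $k=0$ if there is none. Denote the leading minors of $A$ by $m_l$, with $m_0=1$. For a triangular row $l$ we have $A_{ll}=m_l/m_{l-1}\ge\Gamma^{-2}$. Therefore
$$\det A_{II}=m_k\prod_{l\in I,\ l>k}A_{ll}\ge\Gamma^{-2N}.$$

Thus the terms of (3.1) with $I=J$ closed are positive, and one of them is at least $\Gamma^{-2N}D_*$. Every other term is at most $\Gamma^3\theta D_*$ in absolute value, and there are at most $4^N$ terms. It follows that
$$\det B_{SS}\ge\tfrac12\Gamma^{-2N}D_*.$$

Finally, all $\Delta_k\ge1$. So the Cauchy–Binet formula bounds every minor of $B$ of order at most $s$ by
$$4^N\Gamma^3\max_{|I|=s}\prod_{k\in I}\Delta_k\le4^N\Gamma^3\theta^{-2N^2}D_*.$$
The assertion holds with $\Lambda=\theta^{-2N^2-1}$. □

**Lemma 3.2.** Let $F:R^N\to R^N$ be continuously differentiable, with $F'(x)$ $\Lambda$-dominant for every $x$ and $\Lambda\ge1$. Then $F$ is a uniform P-function with modulus $\tau^2$, where $\tau=(2\cdot8^NN!\,\Lambda)^{-1}$. It has a unique zero $x^*$, and $\|x-x^*\|_\infty\le\tau^{-2}\|F(x)\|_\infty$ for all $x$.

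*Proof.* Let $B$ be $\Lambda$-dominant, and let the matrices $E,\tilde E$ have entries at most $\tau$ in absolute value. Apply the Cauchy–Binet formula to a principal minor, with index set $S$, of
$$B(I+E)+\tilde E=\begin{pmatrix}B&I\end{pmatrix}\begin{pmatrix}I+E\\ \tilde E\end{pmatrix}.$$
There are at most $4^N$ terms. In each, the first factor is zero or, up to sign, a minor of $B$ of order at most $|S|$. The second factor differs from its value at $E=\tilde E=0$ by at most $N!\,2^N\tau$. So the principal minor is at least $\frac12\det B_{SS}>0$. By Lemma 2.1, for every $y$ the mapping
$$\xi\mapsto F(y+(I+E)\xi)+\tilde E\xi \tag{3.2}$$
is a P-function.

Let $d=x-y\neq0$ and $\delta=\|d\|_\infty=|d_k|$. Obtain $\tilde d$ from $d$ by setting to zero the entries of absolute value less than $\tau\delta$. Choose
$$E=(d-\tilde d)e_k^T/d_k,\qquad \tilde E=-\tau\delta\,\mathrm{sgn}(\tilde d)\,e_k^T/d_k.$$
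Then $(I+E)\tilde d=d$. Comparing (3.2) at $\tilde d$ and at $0$, we find an index $i$ with
$$\tilde d_i\big(F_i(x)-F_i(y)-\tau\delta\,\mathrm{sgn}(\tilde d_i)\big)>0.$$
For this index, $\tilde d_i=d_i$ and $|d_i|\ge\tau\delta$. This gives (1.2) with $\gamma=\tau^2$.

Consequently $\|F(x)-F(y)\|_\infty\ge\tau^2\|x-y\|_\infty$, so $F$ is injective and has closed image. The image is open by the inverse function theorem. Hence $F$ is onto, and the remaining assertions follow. □

## 4. A smooth system which encodes the path

We use $\nu$ blocks of variables $z_1,\dots,z_\nu\in R^m$. The block $z_\nu$ should hold the middle vertex $v_{2^{\nu-1}}$. If it does, the lower blocks work on the second half of the path. Otherwise they work on the first half and supply the middle vertex.

Put $\delta_k=2^{-k-4}$ for $0\le k\le\nu$, and
$$\rho(t)=\beta(3t-3),\qquad \chi_k(t)=\beta(t/\delta_k)+\beta((t-1)/\delta_k).$$
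The function $\rho$, applied to vectors componentwise, rounds every number within $1/3$ of $\{0,1\}$ to that set. The function $\chi_k$ equals $1$ within distance $\delta_k$ of $\{0,1\}$ and vanishes at distance $2\delta_k$ or more. Thus
$$\chi_k(t)>0\ \Longrightarrow\ \rho(t)\in\{0,1\}\ \text{ and }\ \chi_l(t)=1\ \text{ for all } l<k. \tag{4.1}$$
Boolean circuits are extended to inputs in $[0,1]$ by using $ab$ for AND and $1-a$ for NOT.

For $k=\nu,\dots,1$ define
$$s_k=\mathrm{Test}\big(\rho(z_k),\,i_k+2^{k-1}\big)\prod_{j=1}^m\chi_0(z_{kj}),\qquad q_k=\rho(s_k),$$
$$Y_{k-1}=q_k\,\rho(z_k)+(1-q_k)Y_k,\qquad Y_\nu=0.$$
Here $i_k=\sum_{j>k}q_j2^{j-1}$. Indices are passed to Test and Next as strings of digits, so the formulas make sense even if some $q_j$ is not Boolean. Next, for $k=1,\dots,\nu$ define
$$A_k=\prod_{j>k}\chi_k(s_j),\qquad B_k=\prod_{l<k}\prod_{j=1}^m\beta(H_{lj}/\delta_k),$$
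$$C_k=\beta(s_k/\delta_k)\,\mathrm{Next}(Y_0,i_0)+\big(1-\beta(s_k/\delta_k)\big)\rho(z_k),$$
$$H_k=z_k-A_kB_kC_k.$$
The mapping $H=(H_1,\dots,H_\nu)$ is computed by a smooth circuit of polynomial size whose gate values always lie in $[0,1]$.

When $q_{k+1},\dots,q_\nu$ are Boolean, write $t_k=v_{i_k+2^{k-1}}$. In that case the definition of $s_k$ gives
$$s_k>0\ \Longrightarrow\ \rho(z_k)=t_k,\qquad\quad \|z_k-t_k\|_\infty\le\delta_0\ \Longrightarrow\ s_k=1. \tag{4.2}$$

**Lemma 4.1.** If $A_kB_k>0$, then $q_{k+1},\dots,q_\nu$ are Boolean and $C_k=t_k$.

*Proof.* We use induction on $k$. The first assertion follows from (4.1). If $\beta(s_k/\delta_k)<1$, then $s_k>0$ and $\rho(z_k)=t_k$. It remains to show that $\mathrm{Next}(Y_0,i_0)=t_k$ when $\beta(s_k/\delta_k)>0$.

In that case $s_k<2\delta_k$, so $q_k=0$. By (4.1), $\chi_l(s_j)=1$ whenever $l<k\le j$. Since $B_k>0$, we have $\|H_l\|_\infty<2\delta_k$ for all $l<k$, and hence $B_l=1$ for all $l<k$.

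We claim that $s_l=1$ for $l=k-1,\dots,1$. Suppose that $s_j=1$ for $l<j<k$. Then $A_l=1$, and the induction hypothesis gives $H_l=z_l-t_l$. So $\|z_l-t_l\|_\infty\le\delta_0$, and $s_l=1$ by (4.2). This proves the claim.

All digits are now Boolean, and $i_0=i_k+2^{k-1}-1$. By (4.2) and downward induction, $Y_j=v_{i_j}$ for all $j$. Hence $\mathrm{Next}(Y_0,i_0)=v_{i_0+1}=t_k$. □

**Lemma 4.2.** At every point, all leading principal minors of $H'$ equal $1$. The point $z^*$ with $z_k^*=v_{2^\nu-2^{k-1}}$ is a zero of $H$. In particular, $z_1^*$ is the last vertex of the path.

*Proof.* By Lemma 4.1, the continuous function $C_k$ is Boolean, and therefore locally constant, on the open set where $A_kB_k>0$. Thus $A_kB_k\,dC_k=0$ everywhere, and
$$dH_k+A_kC_k\,dB_k=dz_k-B_kC_k\,dA_k.$$
Here $dB_k$ is a linear combination of the components of $dH_l$ with $l<k$, and $dA_k$ is a linear combination of the components of $dz_j$ with $j>k$. Hence $H'$ is the product of a unit lower triangular and a unit upper triangular matrix. This proves the first assertion.

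At $z^*$, downward induction with (4.2) gives $t_k=z_k^*$ and $s_k=1$ for all $k$. So $A_k=1$ and $C_k=z_k^*$. Upward induction then gives $B_k=1$ and $H_k=0$. □

## 5. Replacing the circuit by a polynomial mapping

This section applies to any mapping $H:R^N\to R^N$ with the following property.

**(H)** $H$ is given by a smooth circuit whose gate values lie in $[-1,1]$ at every input, and all leading principal minors of $H'$ equal $1$ everywhere.

The entries of $H'$ are moderate, so Lemma 3.1 applies with $\Delta=I$. Set
$$G(x)=T^TH(Tx).$$
The entries of $G'$ are moderate and its principal minors are at least $1/\Lambda$. By Lemma 3.2, $G$ is a uniform P-function with a modulus $\gamma_1$, and it has a unique zero $x^*$. The numbers $\Lambda$, $1/\gamma_1$ and $\|G(0)\|$ are moderate. The unique zero of $H$ is $z^*=Tx^*$.

Let $\alpha$ be a diagonal matrix with entries in $[0,1]$. Every principal minor of
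$$I-\alpha+\alpha G'(x) \tag{5.1}$$
is a convex combination of principal minors of $G'(x)$, the empty one included, and so is at least $1/\Lambda$. Fix $\epsilon_0\in(0,\frac12)$, with $1/\epsilon_0$ moderate, so small that:

**(E1)** every matrix within distance $3\epsilon_0$ of a matrix (5.1) has principal minors at least $1/(2\Lambda)$;

**(E2)** $\|G(x)\|_\infty\le3\epsilon_0$ implies $\|Tx-z^*\|_\infty\le1/8$.

The other parameters will be chosen in the order $\eta,K,\lambda,\mu$.

**Lemma 5.1.** One can construct in polynomial time a rational circuit, with gate values in $[-2,2]$, whose output and Jacobian are within $\epsilon_0$ of $x-G(x)$ and $I-G'(x)$ on all of $R^N$.

*Proof.* We first approximate $t|t|$ on $[-1,1]$, using the Newton–Schulz iteration for the sign function:
$$f_0(t)=t,\qquad f_{j+1}=f_j(3-f_j^2)/2.$$
Each $f_j$ is odd, and on $[0,1]$ it is increasing and concave with values in $[0,1]$. For $0<t<1$, one step multiplies $f_j/(1-f_j)$ by
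$$\frac{3-f_j^2}{2-f_j-f_j^2}\ge\frac32 .$$
Hence $t(1-f_j(t))\le(2/3)^j$. Concavity gives
$$t^2f_j'(t)\le2t\,(1-f_j(t/2))\le4(2/3)^j.$$
So $t^2f_j(t)$ and its derivative differ from $t|t|$ and its derivative by at most $6(2/3)^j$.

Since $t_+^2=(t^2+t|t|)/2$, we obtain an approximation of $\beta$ and $\beta'$ on all of $R$ with error $O((2/3)^j)$. It is an affine function of $O(j)$ rational gates with values in $[-1,1]$. Substitute it for every $\beta$-gate in the circuit for $x-G(x)$. By Lemma 2.4, a polynomially large $j$ suffices. □

Let this circuit have gates $w=(w_1,\dots,w_M)$, numbered in *reverse* order, so that gate $g$ uses only gates with larger index. Its output is an affine mapping $o(w,x)$. From now on $w$ is an independent variable. For $\eta\in(0,1)$ define the cubic polynomials
$$r_g(w,x)=w_g\big(1+a_g^2+\eta(w_g^2+b_g^2+c_g^2)\big)-b_gc_g.$$
The partial Jacobian $r_w'$ is upper triangular, with diagonal entries
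$$\Delta_g=1+a_g^2+\eta(3w_g^2+b_g^2+c_g^2).$$
Put
$$W=-(r_w')^{-1}r_x',\qquad J=o_w'W+o_x'.$$
These are the derivatives of $w$ and of $o$ with respect to $x$ when $r$ is held constant.

**Lemma 5.2.** For a small enough $\eta$, with $1/\eta$ moderate, the following hold.

(i) If $\|r(w,x)\|\le\eta$, then
$$\|w\|_\infty\le3,\qquad \|o(w,x)-x+G(x)\|\le2\epsilon_0,\qquad \|J-I+G'(x)\|\le2\epsilon_0.$$

(ii) The entries of $r_g'/\Delta_g$ have a moderate bound valid for all $(w,x)$. There is a moderate $\Gamma_1\ge1$ with $\|W\|,\|J\|\le\Gamma_1$ for all $(w,x)$.

*Proof.* Drop the index $g$. The corresponding row of $W$ is obtained from the rows of the preceding gates by the chain rule, with the vector
$$\Delta^{-1}\big(-2wa,\ c-2\eta wb,\ b-2\eta wc\big) \tag{5.2}$$
in place of the gradient of the gate function $f=bc/(1+a^2)$. That gradient is $(-2fa,\,c,\,b)/(1+a^2)$.

(i) Suppose that the preceding gate values lie in $[-3,3]$, so that $b$ and $c$ are moderate. From $|r|\le\eta$ we get $|w|\le(|bc|+1)/(1+a^2)$. Therefore
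$$(1+a^2)(w-f)=r-\eta w(w^2+b^2+c^2)=O(\eta),\qquad \Delta=1+a^2+O(\eta).$$
The implied constants are moderate and independent of $\eta$ and $a$. So $w$ and (5.2) differ from $f$ and its gradient by $O(\eta)$, uniformly in $a\in R$. Lemmas 2.4 and 5.1 give (i) once $\eta$ is small enough.

(ii) We have $2|wa|\le\eta^{-1/2}\Delta$, $\ |b|,|c|\le\eta^{-1/2}\Delta$, and $2\eta|wb|,\,2\eta|wc|\le\Delta$. Thus the entries of (5.2) are at most $2\eta^{-1/2}$ in absolute value at every point. The bounds follow by the chain rule. □

Where $r$ is not small, $J$ is bounded but need not be related to $G'$. The next construction suppresses it there.

For $i=1,\dots,N$ introduce variables $u_i=(p_i,\bar u_i)\in R\times R^M$, and write $y=(u_1,\dots,u_N,w,x)$. For $0<\mu\le\lambda$ define
$$\omega_i=1+\lambda\|u_i\|^4+\mu\|y\|^4,\qquad S(r)=\begin{pmatrix}0&r^T\\-r&0\end{pmatrix},\qquad K=\frac{5\Gamma_1}{\epsilon_0\eta},$$
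$$P_i(y)=\omega_iu_i+K\,S(r(w,x))\,u_i-o_i(w,x)\,e_1,$$
and
$$\mathcal H(y)=\big(P_1(y),\dots,P_N(y),\ r(w,x),\ x-p\big). \tag{5.3}$$
This is a polynomial mapping of degree five.

**Lemma 5.3.** There is a moderate $R_0$, independent of $\lambda$ and $\mu$, such that every zero $y$ of $\mathcal H$ satisfies $\|y\|\le R_0$. If $\lambda=\epsilon_0/(2R_0^5)$, then every zero also satisfies $\|Tx-z^*\|_\infty\le1/8$.

*Proof.* At a zero we have $r=0$ and $p=x$. The equations $P_i=0$ then give $\bar u_i=0$ and $\omega_ix_i=o_i$. By Lemma 5.2(i),
$$|G_i(x)+(\omega_i-1)x_i|\le2\epsilon_0\qquad\forall i. \tag{5.4}$$
Apply (1.2) to $G$ at $x$ and $0$. Since $\omega_i\ge1$, for some $i$ we get
$$\gamma_1\|x\|_\infty^2\le x_i(G_i(x)-G_i(0))\le\|x\|_\infty\,(1+\|G(0)\|_\infty).$$
Together with $\|w\|_\infty\le3$, this gives $R_0$. For the stated $\lambda$ we have $|(\omega_i-1)x_i|\le2\lambda R_0^5=\epsilon_0$. Now use (5.4) and (E2). □

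Fix this $\lambda$. Then choose $\mu\le\lambda$, with $1/\mu$ moderate, so small that $\kappa=4(\mu/\lambda)^{1/4}$ satisfies
$$6\sqrt N\,\kappa\,\Gamma_1\le\epsilon_0. \tag{5.5}$$

**Lemma 5.4.** There is a moderate $C$ such that $\mathcal H'(y)\in\mathcal A(C)$ for every $y$.

*Proof.* Give every row of every $P_i$ the weight $\omega_0=1+\mu\|y\|^4$. Give the row $r_g$ the weight $\Delta_g$, and give the last $N$ rows the weight $1$. Let $A$ be $\mathcal H'(y)$ with its rows divided by these weights.

The first group of rows has equal weights, the rows $r_g$ are triangular, and the last rows have the smallest weight. This is condition (iii) in the definition of $\mathcal A(C)$. The entries of $P_i'$ are polynomials of degree at most four with moderate coefficients, so their quotients by $\omega_0$ are moderate. With Lemma 5.2(ii), this gives condition (i).

It remains to bound the leading minors. We have
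$$dP_i=(Q_i+KS(r))\,du_i+KS(dr)\,u_i+4\mu\|y\|^2u_i\,y^Tdy-e_1\,do_i, \tag{5.6}$$
where
$$Q_i=\omega_iI+4\lambda\|u_i\|^2u_iu_i^T,\qquad \omega_iI\preceq Q_i\preceq5\omega_iI.$$
The Jacobian of $(P_1,\dots,P_N)$ with respect to $u$ therefore has symmetric part
$$\mathrm{diag}(Q_i)+4\mu\|y\|^2uu^T\succeq\omega_0I.$$
Hence the leading minors of $A$ within the $u$-block are at least $1$. Adding the rows and columns of $w$ does not change the determinant, since these rows are triangular with diagonal entry $1$. Each remaining leading minor is the determinant of the $u$-block times a leading minor of the Schur complement $Z$ of the $(u,w)$-block. By (E1), it suffices to show that $Z$ is within $3\epsilon_0$ of a matrix (5.1).

Given $dx$, solve $dr=0$ and $dP_1=\dots=dP_N=0$ for $du$ and $dw$. Then
$$Z\,dx=dx-dp,\qquad dw=W\,dx,\qquad do=J\,dx,$$
and the term with $S(dr)$ in (5.6) vanishes. From $\lambda\|u_i\|^4\le\omega_i$ and $\mu\|y\|^4\le\omega_i$ we get
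$$4\mu\|u_i\|\,\|y\|^3\le\kappa\,\omega_i.$$
Also $\|(Q_i+KS(r))^{-1}\|\le1/\omega_i$, because $S(r)$ is skew-symmetric. With $\xi_i=(Q_i+KS(r))^{-1}e_1$, it follows that
$$\|du_i-\xi_i\,do_i\|\le\kappa\|dy\|,\qquad \|\xi_i\|\le1/\omega_i\le1. \tag{5.7}$$
Thus $\|dy\|\le3\Gamma_1\|dx\|+\sqrt N\kappa\|dy\|$, and so $\|dy\|\le6\Gamma_1\|dx\|$. Let $\alpha_i$ be the first entry of $\xi_i$, and $\alpha=\mathrm{diag}(\alpha_i)$. By (5.5) and (5.7),
$$\|Z-(I-\alpha J)\|\le\epsilon_0. \tag{5.8}$$

We have $\alpha_i=\xi_i^TQ_i\xi_i\ge0$ and $\alpha_i\le\|\xi_i\|\le1$. The last $M$ equations of $(Q_i+KS(r))\xi_i=e_1$ say that $K\alpha_ir$ consists of the last $M$ entries of $Q_i\xi_i$. Consequently
$$K\alpha_i\|r\|\le\|Q_i\xi_i\|\le5. \tag{5.9}$$

*Case 1: $\|r\|\le\eta$.* By (5.8) and Lemma 5.2(i), $Z$ is within $3\epsilon_0$ of $I-\alpha+\alpha G'(x)$.

*Case 2: $\|r\|>\eta$.* By (5.9), $\alpha_i\le\epsilon_0/\Gamma_1$, so $\|\alpha J\|\le\epsilon_0$. Then $Z$ is within $2\epsilon_0$ of $I$, which is also of the form (5.1). □

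We can now state the conversion theorem.

**Theorem 5.5.** Let $H$ satisfy (H), and let $z^*$ be its zero. One can compute in polynomial time a polynomial mapping $F:R^n\to R^n$ of degree at most five with integer coefficients, and a rational affine mapping $\Pi$, such that:

(i) $F'(x)$ is a P-matrix for every $x$, and $F$ is a uniform P-function on $R^n$ with modulus $1$;

(ii) $F$ has a zero $\hat x\ge3\cdot\mathbf 1$;

(iii) $\|\Pi(x)-z^*\|_\infty\le1/4$ whenever $\|x-\hat x\|_\infty\le2$.

*Proof.* The dimension of $y$ is $n=N(M+1)+M+N$. By Lemmas 5.4, 3.1 and 3.2, we can compute a nonsingular matrix $T_2$ such that
$$F_0(\xi)=T_2^T\,\mathcal H(T_2\xi)$$
has a P-matrix Jacobian everywhere and is a uniform P-function with a modulus $\gamma_2$, where $1/\gamma_2$ is moderate. Its zero $\xi^*$ is moderate, and $T_2\xi^*$ is a zero of $\mathcal H$. Each component of $F_0$ has $O(n^5)$ coefficients, and they can be computed in polynomial time.

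Put $F(x)=a\,F_0((x-b\mathbf 1)/c)$, where $a,b,c$ are positive integers. This mapping has modulus $a\gamma_2/c$ and the zero $\hat x=b\mathbf 1+c\,\xi^*$. Let $\Pi(x)$ be $T$ times the last $N$ entries of $T_2(x-b\mathbf 1)/c$. By Lemma 5.3, $\|\Pi(\hat x)-z^*\|_\infty\le1/8$.

First take $c$ large enough for (iii), and then $b$ large enough for (ii). Finally, take for $a$ a multiple of all denominators in $F_0((x-b\mathbf 1)/c)$ with $a\ge c/\gamma_2$. □

## 6. Completeness

**Lemma 6.1.** PNCP(5) is PromiseUEOPL-hard, even for integer coefficients and $\gamma=\varepsilon=1$.

*Proof.* Given an instance of PromiseUniqueEOPL, construct $H$ as in section 4. It satisfies (H) by Lemma 4.2. Let $F$, $\hat x$ and $\Pi$ be given by Theorem 5.5.

Suppose that $\|\Phi(x)\|\le1$. By Lemma 2.2, $|\min(x_i,F_i(x))|\le2$ for all $i$. If $x\ne\hat x$, choose $i$ with
$$(x_i-\hat x_i)F_i(x)\ge\|x-\hat x\|_\infty^2>0.$$
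If $x_i>\hat x_i$, then $x_i>3$ and hence $0<F_i(x)\le2$. If $x_i<\hat x_i$, then $-2\le F_i(x)<0$. In both cases $\|x-\hat x\|_\infty\le2$. Rounding $\Pi(x)$ therefore gives $z^*$, whose first block is the last vertex of the path. □

For the converse we follow a piecewise linear homotopy [16] and use its parameter as the potential, as is done for linear problems in [7].

**Lemma 6.2.** For each fixed $D$, PNCP($D$) belongs to PromiseUEOPL.

*Proof.* Put $\rho_0=\|F(0)\|_\infty+2$ and choose a moderate integer $R_1>4\rho_0/\gamma$. Triangulate $R^n$ by the hyperplanes $z_i\in h\mathbb Z$ and $z_i-z_j\in h\mathbb Z$, where $1/h$ is a moderate integer. Let $\tilde F$ be the piecewise linear interpolant of $F$ on $[0,R_1]^n$.

On each simplex, the entries of $\tilde F'$ are difference quotients of $F$ along edges of length $h$. So, for $h$ small enough, $\|\tilde F-F\|\le\varepsilon/4$ on this box, and $\tilde F-F$ has Lipschitz constant at most $\gamma/2$ there in the maximum norm. Then $\tilde F$ satisfies (1.2) on the box with modulus $\gamma/2$.

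For $z\le R_1\mathbf 1$ define
$$\Psi(z)=\tilde F(z_+)+z-z_+.$$
The mapping $z\mapsto z_+$ sends each simplex affinely into a simplex, so $\Psi$ is affine on each simplex. It is also injective. This is clear for two points with the same positive part. For other pairs it follows from the P-property of $\tilde F$, because $t_+$ and $t-t_+$ are both nondecreasing in $t$.

Suppose that $\|\Psi(z)\|_\infty<\rho_0$. We have $\tilde F_i(z_+)=\Psi_i(z)$ whenever $z_i>0$. Applying (1.2) to $\tilde F$ at $z_+$ and $0$ therefore gives $\|z_+\|_\infty\le4\rho_0/\gamma<R_1$. The identity $z-z_+=\Psi(z)-\tilde F(z_+)$ bounds the negative part. So $z$ lies in the interior of a box $X=[-R_2,R_1]^n$, where $R_2$ is a moderate integer.

The set $\Psi(X)$ meets the open cube $\{\zeta:\|\zeta\|_\infty<\rho_0\}$ in a relatively closed set which contains $\Psi(0)=F(0)$. This set is also open, by invariance of domain. Hence each point of the cube has exactly one preimage in $X$.

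Consider the segment
$$\zeta(t)=(1-t)(F(0)-\mathbf 1)+\xi,\qquad 0\le t\le1,\qquad \xi=(\delta,\delta^2,\dots,\delta^n),$$
where $0<\delta<1$. It lies in the cube, and $\zeta(0)=\Psi(\xi-\mathbf 1)$. We choose $\delta$ so that $\|\xi\|\le\varepsilon/4$ and:

(a) neither endpoint lies in the affine hull of the image of an $(n-1)$-dimensional face;

(b) the segment misses the image of every $(n-2)$-dimensional face.

Each failure of (a) or (b) would put $\xi$ on a hyperplane with moderate integer coefficients which does not depend on $\delta$. A nonzero integer polynomial with coefficients bounded by $C$ has no root in $(0,1/(C+1))$. So one choice of $\delta$, with $1/\delta$ moderate, works for all faces.

For each $n$-simplex $\sigma\subset X$, the interval $I(\sigma)=\{t\in[0,1]:\zeta(t)\in\Psi(\sigma)\}$ can be computed exactly in polynomial time. By (a) and (b), it is empty or has positive length. By injectivity, these intervals have disjoint interiors, and they cover $[0,1]$. The simplices with nonempty interval thus form a single sequence, in which consecutive members share a facet. Both neighbors of a member can be found by testing its facets. The first member is the simplex containing $\xi-\mathbf 1$. If it is also the last, the instance is solved directly as below.

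The endpoints of the intervals are rationals of polynomial bit size. So $\lfloor2^p\min I(\sigma)\rfloor$ increases strictly along the sequence for a polynomially large $p$, and we take it as the potential. Encode simplices by bit strings so that the first member has code $0$, and leave all strings outside the sequence isolated. This is an instance of PromiseUniqueEOPL.

From its last simplex, one linear solve gives $z$ with $\Psi(z)=\xi$. Put $x=z_+$. Then $\varphi(x_i,x_i-z_i)=0$ for all $i$, and
$$\|F(x)-(x-z)\|\le\|F(x)-\tilde F(x)\|+\|\xi\|\le\varepsilon/2.$$
Since $\varphi$ has Lipschitz constant $2$ in its second argument, $\|\Phi(x)\|\le\varepsilon$. □

Lemmas 6.1 and 6.2, with Theorem 5.5, give the main result.

**Theorem 6.3.** For every fixed $D\ge5$, PNCP($D$) is PromiseUEOPL-complete. Hardness holds for integer coefficients, $\gamma=\varepsilon=1$, and instances whose unique solution $\hat x$ satisfies $\hat x>0$ and $\det F'(\hat x)>0$.

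**Corollary 6.4.** A polynomial time algorithm for PNCP(5) would give one for every problem in PromiseUEOPL. No such algorithm exists if there are subexponentially secure indistinguishability obfuscation for circuits and subexponentially secure injective one-way functions.

*Proof.* The first assertion is Lemma 6.1. Under the stated assumptions, Bitansky, Paneth and Rosen [17] showed that Sink-of-Verifiable-Line cannot be solved in polynomial time. In that problem one is given the first string of a sequence, a successor circuit, and a circuit which recognizes the $i$-th string for every $i$ up to a given index. One must find the string with that index. After repeating the last string, these data provide circuits Test and Next as in Lemma 2.3, and the first string may be recoded as $0$. The proof of Lemma 6.1 uses nothing else. □

**Remark 6.1.** The hard instances satisfy all hypotheses of the convergence theorems in [1], for every starting point. The level sets of $\|\Phi\|$ are bounded for a uniform P-function [18], which is Assumption A1 there. Every smoothed Jacobian, and every element of the C-subdifferential of $\Phi$, has the form
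$$\mathrm{diag}(a_i)+\mathrm{diag}(b_i)F'(x),\qquad (a_i+1)^2+(b_i+1)^2\le1.$$
Such a matrix is nonsingular when $F'(x)$ is a P-matrix. By compactness, the inverses are bounded on each level set. This gives Assumption A2 and nonsingularity at the solution. Under the assumptions of Corollary 6.4, these hypotheses therefore do not ensure polynomial running time for any method, even one that can read the coefficients of $F$.

**Remark 6.2.** The coefficients in Theorem 5.5 have polynomially many bits and may be exponentially large. Theorem 6.3 does not exclude bounds which are polynomial in a condition number. It concerns the promise problem, and it does not decide hardness for degrees one to four. In particular, the conjecture of [7] on linear problems is not settled here.
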